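\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{ass}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{rmk}{Remark}
\newenvironment{proof}{\par\noindent\textbf{Proof:}}{\hfill$\blacksquare$\par}

\title{\LARGE\bf A Short Convergence Proof for a Reference Governor Acting on Input-Constrained MPC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the convergence theorem for RGMPC, the combination of a Reference Governor (RG) and an input-constrained Model Predictive Controller (MPC) due to Castroviejo-Fernandez, Leung and Kolmanovsky. Under their assumptions (a linear system, compact convex constraints, a Riccati terminal cost, a uniform feasible ball around the equilibria and a feasible start), the modified command reaches any constant admissible set-point in finite time and the state converges to the corresponding equilibrium. A single sum of squares, which limits the number of consecutive rejected commands, replaces the four settling lemmas of the original argument and gives a closed-form bound on the arrival time. As in the original analysis, the stored input sequence is renewed only when the command changes. An example shows that state convergence can fail without this convention.
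\end{abstract}

\section{Introduction}

Model Predictive Control (MPC) is comparatively cheap when its horizon is short and only the inputs are constrained. The RGMPC scheme of Castroviejo-Fernandez, Leung and Kolmanovsky \cite{clk} keeps this advantage by leaving the state constraints to a Reference Governor (RG) \cite{survey} of the predictive, incremental type \cite{bemporad,tsourapas}. At each time step it solves one MPC problem for a trial command and extends the solution with a saturated Linear Quadratic Regulator (LQR). It adopts the resulting plan if the plan passes a constraint test, and otherwise continues the previous one.

The main result of \cite{clk}, Theorem 1 there, states that the command reaches the set-point in finite time and that the state converges. Its proof rests on four lemmas. Three of them construct a settling time, first for a stable linear system on a compact set, then for the plans with a fixed command, and then uniformly in the command. The fourth finds a threshold below which increments are accepted after settling, on a shrunken set of commands. We know of no other proof for this scheme, although we could not consult the later robust extension \cite{robust}. General theorems such as \cite[Theorem 2]{gk} do not apply directly. They assume a closed loop $x^+=f(x,v)$ that tracks its equilibria as the increments vanish, whereas RGMPC also carries a stored plan and its tracking behavior has to be proved.

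In this paper we count rejections instead of constructing a settling time. Along any accepted plan, the squared tracking errors have a bounded sum, by the Riccati equation. So do the squared trial increments. Each rejection uses up a fixed part of these two sums, which limits the length of a run of rejections. The first sum also gives convergence of the state. No stability theorem, decay rate, maximal output admissible set, increment threshold or shrinking of the command set is needed. Under the assumptions of \cite{clk}, the argument covers every admissible set-point and every feasible initial pair, and it bounds the arrival time explicitly. State convergence requires the convention of the analysis in \cite{clk} that the plan is renewed only when the command changes (Remark \ref{rmk:conv}).

Bounding the time spent away from an equilibrium by means of a cost is a familiar device in MPC without terminal constraints, see e.g.\ \cite{limon}. Our contribution is to apply it to the rejections of the governor. The triangle inequality in \eqref{eq:reject} and the final count of accepted increments are kept from \cite{clk}.

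Section \ref{sec:prelim} fixes the setting. Section \ref{sec:main} describes the scheme and proves the theorem. Section \ref{sec:example} shows by an example why the convention matters.

\textbf{Notations:} $\mathbb S^n_{++}$ is the set of symmetric positive definite $n\times n$ matrices, and $\|x\|_W^2=x^\top Wx$. The closed ball for this norm with center $y$ and radius $\epsilon$ is $\mathcal B_W(y,\epsilon)$. Euclidean projection onto $\mathcal U$ is written $\Pi_{\mathcal U}$, and $\mathbb N=\{1,2,\dots\}$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Class of systems}

The plant and its constraints are
\begin{equation}\label{eq:sys}
x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k,\qquad (x_k,u_k)\in\mathcal Z=\mathcal X\times\mathcal U .
\end{equation}
Both $\mathcal X\subset\mathbb R^n$ and $\mathcal U\subset\mathbb R^m$ are compact convex neighborhoods of the origin.

\begin{ass}\label{ass:stab}
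$(A,B)$ is a stabilizable pair.
\end{ass}

\subsection{Steady states and inputs}

Given a compact convex set $\tilde{\mathcal Z}\subset\operatorname{Int}\mathcal Z$, the admissible commands form the convex set
\[
\mathcal R=\{Cx \mid (x,u)\in\tilde{\mathcal Z},\ x=Ax+Bu\}.
\]
For $v\in\mathcal R$, the pair $(x_{ss}(v),u_{ss}(v))$ solves $x=Ax+Bu$, $Cx=v$. As in \cite{clk}, it is taken to depend linearly on $v$, which is automatic when the solution is unique.

\subsection{Input constrained MPC}

Let $N_{\tt MPC}\in\mathbb N$. For a state $x$ and a command $v$, the inputs $u_i^*(x,v)$, $0\le i<N_{\tt MPC}$, minimize
\begin{equation}\label{eq:cost}
\sum_{i=0}^{N_{\tt MPC}-1}\left(\|\xi_i-x_{ss}(v)\|_Q^2+\|\mu_i-u_{ss}(v)\|_R^2\right)+\|\xi_{N_{\tt MPC}}-x_{ss}(v)\|_P^2
\end{equation}
over $\mu_i\in\mathcal U$, where $\xi_0=x$ and $\xi_{i+1}=A\xi_i+B\mu_i$.

\begin{ass}\label{ass:dare}
The weights $Q,P\in\mathbb S^n_{++}$ and $R\in\mathbb S^m_{++}$ satisfy the Riccati equation $P=Q+A^\top PA-K^\top HK$, where $H=R+B^\top PB$ and $K=-H^{-1}B^\top PA$.
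\end{ass}

The LQR law is $g(x,v)=u_{ss}(v)+K(x-x_{ss}(v))$.\footnote{We correct two sign misprints in \cite{clk}, one in $K$ and one in the steady-state equation.} Expanding both sides shows that, for all $e$ and $w$,
\begin{equation}\label{eq:square}
\|e\|_Q^2+\|w\|_R^2+\|Ae+Bw\|_P^2=\|e\|_P^2+\|w-Ke\|_H^2 .
\end{equation}
The choice $w=Ke$ gives, in particular, $\|e\|_Q\le\|e\|_P$.

\section{RGMPC scheme and its convergence}\label{sec:main}

The \emph{plan} of a pair $(x,v)$ is the trajectory $z_j^{ext}(x,v)=(x_j^{ext},u_j^{ext})$, $j\ge0$, of the plant with $x_0^{ext}=x$ and
\[
u_j^{ext}=\begin{cases}
u_j^*(x,v), & j<N_{\tt MPC},\\
\Pi_{\mathcal U}\left[g(x_j^{ext},v)\right], & j\ge N_{\tt MPC}.
\end{cases}
\]
Each $v\in\mathcal R$ has a terminal set $\mathcal I^{\tt LQR}(v)$. Trajectories that start in this set under the law $g(\cdot,v)$ remain in it and satisfy the constraints. For a horizon $N_{\tt RG}\in\mathbb N$, put $L=N_{\tt RG}-1$. The states whose plan passes the governor's test form the set
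\[
\mathcal P(v)=\left\{x \mid z_j^{ext}(x,v)\in\mathcal Z\text{ for }0\le j<L,\quad x_L^{ext}(x,v)\in\mathcal I^{\tt LQR}(v)\right\}\subseteq\mathcal X .
\]
The definition in \cite{clk} also asks for $z_j^{ext}\in\mathcal Z$ when $j\ge L$. The first part of the proof of Lemma \ref{lem:sum} shows that this is automatic.

The trial increments are determined by $\kappa^0\in(0,1]$ and $N_{\tt a}\in\mathbb N$. The one used $j\ge1$ steps after the last change of command is $a_j=\kappa^0/\max\{1,j-N_{\tt a}\}$, shortened if it would overshoot the set-point $r$. Since $\sum_{i\ge1}i^{-2}<2$,
\begin{equation}\label{eq:steps}
a_j\ge\frac{\kappa^0}{j},\qquad \sum_{j\ge1}a_j^2\le N_{\tt a}+2 .
\end{equation}
Algorithm \ref{algo} merges Algorithms 1 and 2 of \cite{clk}.

\begin{algorithm}[ht]
\caption{RGMPC at time $k\ge1$.}\label{algo}
\begin{algorithmic}[1]
\Require the time $k'$ of the last change of command and the fraction $s$ of the segment from $v_0$ to $r$ already covered. At time $0$, $k'=s=0$ and $u_0=u_0^{ext}(x_0,v_0)$.
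\State $\kappa\gets\min\{a_{k-k'},\,1-s\}$, \quad $v^+\gets v_{k-1}+\kappa(r-v_0)$
\If{$v_{k-1}\ne r$ and $x_k\in\mathcal P(v^+)$}
\State $v_k\gets v^+$, \quad $s\gets s+\kappa$, \quad $k'\gets k$
\Else
\State $v_k\gets v_{k-1}$
\EndIf
\State apply $u_k=u^{ext}_{k-k'}(x_{k'},v_{k'})$
\end{algorithmic}
\end{algorithm}

\begin{rmk}\label{rmk:conv}
In \cite{clk}, $k'$ is defined as the last time at which the command changed, and the proofs let the state follow one plan from that time on. The condition $v_{k-1}\ne r$ in line 2 makes this explicit. The pseudocode of \cite{clk} omits it, so that, taken literally, it also renews the plan after the null increments tested once $v_k=r$. Parts (i) and (ii) of Theorem \ref{thm} hold for that variant with the same proof. Part (iii) is false for it, as Section \ref{sec:example} shows.
\end{rmk}

\begin{ass}\label{ass:ball}
For some $\epsilon>0$, the inclusion $\mathcal B_Q(x_{ss}(v),\epsilon)\subseteq\mathcal P(v)$ holds for every $v\in\mathcal R$.
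\end{ass}

This is Assumption 3 of \cite{clk} written in an equivalent norm. It implies $x_{ss}(v)\in\mathcal X$ for $v\in\mathcal R$. Let
\[
D=\max_{x,x'\in\mathcal X}\|x-x'\|_P,
\]
which bounds distances within $\mathcal X$ in both the $P$-norm and the $Q$-norm.

\begin{lem}\label{lem:sum}
Let Assumptions \ref{ass:stab}--\ref{ass:ball} hold, $v\in\mathcal R$ and $x\in\mathcal P(v)$. Then the plan of $(x,v)$ stays in $\mathcal Z$, and its errors $e_j=x_j^{ext}(x,v)-x_{ss}(v)$ satisfy
\begin{equation}\label{eq:sum}
\sum_{j\ge0}\|e_j\|_Q^2\le N_{\tt RG}D^2 .
\end{equation}
\end{lem}

\begin{proof}
The LQR trajectory from $x_L^{ext}\in\mathcal I^{\tt LQR}(v)$ satisfies the constraints, so $\Pi_{\mathcal U}$ does not alter its inputs. If $L\ge N_{\tt MPC}$, the plan therefore follows it from step $L$ on. The same holds if $L<N_{\tt MPC}$. Indeed, with the first $L$ inputs fixed, \eqref{eq:square} turns the rest of the cost \eqref{eq:cost} into $\|e_L\|_P^2+\sum_{i=L}^{N_{\tt MPC}-1}\|\mu_i-g(\xi_i,v)\|_H^2$, and the LQR inputs are its unique minimizer. In both cases the plan stays in $\mathcal Z$.

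For $j\ge L$, \eqref{eq:square} with $w=Ke_j$ gives $\|e_j\|_Q^2\le\|e_j\|_P^2-\|e_{j+1}\|_P^2$. These terms thus add up to at most $\|e_L\|_P^2\le D^2$. Each of the $L$ earlier terms is also at most $D^2$.
\end{proof}

\begin{thm}\label{thm}
Let Assumptions \ref{ass:stab}--\ref{ass:ball} hold, let $r\in\mathcal R$ be constant, and let $v_0\in\mathcal R$ and $x_0\in\mathcal P(v_0)$. Put
\[
N=\left\lceil 2D^2(N_{\tt RG}+N_{\tt a}+2)/\epsilon^2\right\rceil .
\]
Then system \eqref{eq:sys} under Algorithm \ref{algo} satisfies
\begin{itemize}
\item[(i)] $(x_k,u_k)\in\mathcal Z$ for all $k\ge0$;
\item[(ii)] $v_k=r$ for all $k\ge N\lceil N/\kappa^0\rceil$;
\item[(iii)] $x_k\to x_{ss}(r)$ as $k\to\infty$.
\end{itemize}
\end{thm}

\begin{proof}
All trial commands lie on the segment from $v_0$ to $r$, hence in $\mathcal R$. The system always follows a plan that passed the test, so Lemma \ref{lem:sum} gives (i).

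Consider a plan adopted at time $k'$ with command $v\ne r$ and errors $e_j$. Suppose that the next $N$ trials are all rejected. In the $j$th of them, $\kappa\le a_j$ and
\[
x_{k'+j}-x_{ss}(v^+)=e_j-\kappa\,\big(x_{ss}(r)-x_{ss}(v_0)\big).
\]
By Assumption \ref{ass:ball}, rejection forces this vector to have $Q$-norm greater than $\epsilon$. Hence
\begin{equation}\label{eq:reject}
\epsilon^2<\left(\|e_j\|_Q+a_jD\right)^2\le2\|e_j\|_Q^2+2a_j^2D^2 .
\end{equation}
Summing over $j=1,\dots,N$ and using \eqref{eq:steps} and \eqref{eq:sum} gives $N\epsilon^2<2D^2(N_{\tt RG}+N_{\tt a}+2)$, contrary to the definition of $N$.

Thus, until $r$ is reached, a trial is accepted at least every $N$ steps. By \eqref{eq:steps}, each acceptance either reaches $r$ or raises $s\in[0,1]$ by at least $\kappa^0/N$. This proves (ii). From then on the system follows one plan with command $r$, whose errors tend to zero by \eqref{eq:sum}. This proves (iii).
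\end{proof}

\begin{rmk}
Theorem 1 of \cite{clk} asserts (ii), without a time bound, and (iii), for $r$ in a subset $\mathcal R_{\bar\kappa}$ of $\mathcal R$. It is therefore contained in Theorem \ref{thm}. We do not claim that the time bound is sharp.
\end{rmk}

\begin{rmk}
Other increment rules, as considered in \cite[Remark 4]{clk}, can be handled by the same count. Let $a_j$ be positive, nonincreasing and convergent to zero, and choose $J$ with $a_JD\le\epsilon/2$. By the first inequality in \eqref{eq:reject}, a rejection with $j\ge J$ forces $\|e_j\|_Q>\epsilon/2$. Theorem \ref{thm} then holds with $N=J+\lceil4N_{\tt RG}D^2/\epsilon^2\rceil$ and the time bound $N\lceil1/a_N\rceil$.
\end{rmk}

\section{Illustrative example}\label{sec:example}

This example plays no part in the proof. It shows that (iii) can fail if the condition $v_{k-1}\ne r$ is deleted from Algorithm \ref{algo}. Take $B=C=Q=I_2$ and
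\[
A=\begin{bmatrix}0&0\\0&3/2\end{bmatrix},\qquad
R=\begin{bmatrix}11&-12\\-12&14\end{bmatrix},\qquad
P=\begin{bmatrix}1&0\\0&4\end{bmatrix}.
\]
Assumptions \ref{ass:stab} and \ref{ass:dare} hold, with
\[
H=\begin{bmatrix}12&-12\\-12&18\end{bmatrix},\qquad
K=\begin{bmatrix}0&-1\\0&-1\end{bmatrix},\qquad
A+BK=\begin{bmatrix}0&-1\\0&1/2\end{bmatrix}.
\]
Let $\mathcal X=[-5,5]^2$, $\mathcal U=[-1,1]\times[-5,5]$, $\tilde{\mathcal Z}=[-\frac12,\frac12]^4$, $N_{\tt MPC}=1$ and $N_{\tt RG}=6$. Then $x_{ss}(v)=v$, $u_{ss}(v)=(I_2-A)v$ and $\mathcal R=[-\frac12,\frac12]^2$.

The set $\mathcal I^{\tt LQR}(v)=v+[-\frac12,\frac12]^2$ is invariant under the LQR law, whose values on it lie in $[-1,1]^2\subset\mathcal U$. By \eqref{eq:square}, the MPC input minimizes $\|u-g(x,v)\|_H^2$ over $\mathcal U$, so it equals $g(x,v)$ on this set. Hence $\mathcal I^{\tt LQR}(v)\subseteq\mathcal P(v)$, and Assumption \ref{ass:ball} holds with $\epsilon=\frac12$.

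Now let $v_0=r=0$ and $x_0=(-1,4)$, so that $g(x_0,0)=(-4,-4)$. The input $\bar u=(-1,-2)$ has its first component at the lower bound and satisfies $H(\bar u-g(x_0,0))=(12,0)$. It is therefore the MPC input. The plan of $(x_0,0)$ has states
\[
(-1,4),\quad(-1,4),\quad(-1,2),\quad(-1,1),\quad(-1,\tfrac12),\quad(-\tfrac12,\tfrac14),\quad\dots
\]
All of these lie in $\mathcal X$ and $x_5^{ext}\in\mathcal I^{\tt LQR}(0)$, so $x_0\in\mathcal P(0)$.

Algorithm \ref{algo} follows this plan to the origin. The variant that renews the plan after every successful test finds $x_1=x_0\in\mathcal P(0)$ and starts the same plan again. It stays at $(-1,4)$ forever.

\section{Conclusion}

For RGMPC under Assumptions \ref{ass:stab}--\ref{ass:ball} and a feasible start, one consequence of the Riccati equation, the sum \eqref{eq:sum}, yields both convergence statements. It limits the number of consecutive rejections, which bounds the time needed to reach an admissible set-point. It also makes the state converge, provided that the plan adopted on arrival is kept.

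\begin{thebibliography}{9}

\bibitem{clk} M. Castroviejo-Fernandez, J. Leung and I. Kolmanovsky, ``Reference governor for input-constrained MPC to enforce state constraints at lower computational cost,'' arXiv:2210.10995, 2022.

\bibitem{survey} E. Garone, S. Di Cairano and I. Kolmanovsky, ``Reference and command governors for systems with constraints: A survey on theory and applications,'' \emph{Automatica}, vol.~75, pp.~306--328, 2017.

\bibitem{bemporad} A. Bemporad, ``Reference governor for constrained nonlinear systems,'' \emph{IEEE Trans. Automatic Control}, vol.~43, no.~3, pp.~415--419, 1998.

\bibitem{tsourapas} V. Tsourapas, J. Sun and A. Stefanopoulou, ``Incremental step reference governor for load conditioning of hybrid fuel cell and gas turbine power plants,'' \emph{IEEE Trans. Control Systems Technology}, vol.~17, 2009.

\bibitem{robust} M. Castroviejo-Fernandez, J. Leung and I. Kolmanovsky, ``Robust reference governor for input-constrained model predictive control to enforce state constraints at low computational cost,'' \emph{International Journal of Control} (cited from memory).

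\bibitem{gk} E. Garone and I. Kolmanovsky, ``Command governors with inexact optimization and without invariance,'' arXiv:2111.10234, 2021.

\bibitem{limon} D. Limon, T. Alamo, F. Salas and E. F. Camacho, ``On the stability of constrained MPC without terminal constraint,'' \emph{IEEE Trans. Automatic Control}, vol.~51, no.~5, pp.~832--836, 2006.

\end{thebibliography}

\end{document}
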